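# Influence Minimization Under Budget and Matroid Constraints: A Short Proof of the 1 − 1/e Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting a few links is one way to reduce the reach of harmful accounts in a social network. Medya, Silva and Singh studied this task in the credit distribution model, limiting either the total number of deletions or the number at each node. Their main result states that the objective is submodular and that $1-1/\mathrm e$ is the best achievable approximation ratio for both problems.

We give a short proof. A path enters each node at most once, so the continuous relaxation is affine in the edges entering any one node. This gives a deterministic algorithm for the matroid version, whose analysis has no error terms and whose rounding is a single averaging argument. The matching hardness follows by elementary reductions from Maximum Coverage.

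**Keywords:** influence minimization, edge deletion, partition matroid

## 1 Introduction

False reports travel along the links of a social network, and an operator who knows their sources may try to contain them by cutting some links. Medya, Silva and Singh [1] proposed choosing these links from logs of past propagation. They defined two problems: BIL bounds the total number of deleted edges, and ILM bounds the number deleted at each node.

Their algorithm for ILM relies on two general results, the analysis of sampled continuous greedy [4] and swap rounding [6]. Their inapproximability argument relies on a curvature bound [7] that does not apply to these explicitly given objectives (see Section 6).

This paper proves the whole result, stated as Theorem 1, without those tools. Its contributions are the following.

- We derive both approximation guarantees from one inequality, checked path by path. No result on submodular maximization or matroids is used.
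- We obtain the ratio $1-1/\mathrm e$ for ILM deterministically, with no $\varepsilon$ loss and no violation of the constraints.
- We prove both hardness results by direct reductions. The only non-elementary input is the standard hardness of Maximum Coverage.

## 2 Influence Limitation

### 2.1 Credit Distribution Model

The model is due to Goyal, Bonchi and Lakshmanan [2]. The input is a directed graph $G=(V,E)$ and a log recording who performed each action and when. The *action graph* $G(a)=(V(a),E(a))$ consists of the performers of $a$ and the edges $(w,u)\in E$ such that $w$ performed $a$ before $u$. It is acyclic. Each $e\in E(a)$ carries a rational *direct credit* $\gamma_e(a)\ge 0$.

Let $\mathcal A_u$ be the set of actions performed by $u$. The credit and the influence of a target set $X\subseteq V$ are

$$
\Gamma_{X,u}(a)=\begin{cases}1,&u\in X,\\[2pt] \sum_{(w,u)\in E(a)}\Gamma_{X,w}(a)\,\gamma_{(w,u)}(a),&u\notin X,\end{cases}
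\qquad
\sigma(G,X)=\sum_a\sum_{u\in V(a)}\frac{\Gamma_{X,u}(a)}{|\mathcal A_u|}.
\tag{1}
$$

### 2.2 Problem Definitions

Let $C\subseteq E$ be a set of candidate edges, let $c=|C|$, and let $C_v$ be the set of candidates entering $v$. For $B\subseteq C$ put
$$\Delta(B)=\sigma(G,X)-\sigma(G-B,X).$$
As in [1], deletion does not change the sets $\mathcal A_u$ or the direct credits of the remaining edges.

**Problem 1 (Budgeted Influence Limitation, BIL).** Given an integer $1\le k<c$, maximize $\Delta(B)$ subject to $|B|=k$.

**Problem 2 (Influence Limitation under Matroid, ILM).** Given an integer $b\ge1$, maximize $\Delta(B)$ subject to $|B\cap C_v|\le b$ for every $v$.

The next statement collects Theorems 1–3, 7 and 8 of [1] and the approximation guarantees of its Sections 4 and 5. In [1], the algorithm of part (c) is randomized.

**Theorem 1.**

*(a) The function $\Delta$ is monotone and submodular.*

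*(b) The greedy algorithm is a polynomial-time $(1-1/\mathrm e)$-approximation for BIL.*

*(c) ILM has a deterministic polynomial-time $(1-1/\mathrm e)$-approximation.*

*(d) Both problems are APX-hard, and NP-hard to approximate within any constant factor greater than $1-1/\mathrm e$. This holds even if $|X|=1$, every action graph is a path, and all direct credits are $1$.*

## 3 Submodularity

For each action $a$, list the directed paths of $G(a)$ whose first node, and no other, lies in $X$. Paths of length zero are included, and paths from different actions are kept separate. A listed path $p$ in $G(a)$ ending at $u$ has weight $w_p=|\mathcal A_u|^{-1}\prod_{e\in p}\gamma_e(a)$.

Expanding the recursion (1) gives $\sigma(G,X)=\sum_p w_p$. Deleting $B$ removes exactly the paths that meet $B$, so
$$\Delta(B)=\sum_{p:\;p\cap B\ne\emptyset}w_p .$$

*Proof of Theorem 1(a).* The gain from adding $e$ to $B$ is the weight of the paths that contain $e$ and avoid $B$. It is nonnegative and cannot increase when $B$ grows. ∎

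We also allow partial deletions. For $y\in[0,1]^C$, with $y_e=0$ outside $C$, define
$$
s_p(y)=\prod_{e\in p}(1-y_e),\qquad
f(y)=\sum_p w_p\bigl(1-s_p(y)\bigr),\qquad
d_e(y)=\sum_{p\ni e}w_p\prod_{e'\in p\setminus\{e\}}(1-y_{e'}).
$$
Then $f(\mathbf 1_B)=\Delta(B)$. The derivative $d_e=\partial f/\partial y_e$ is nonnegative and nonincreasing in every coordinate.

These quantities can be computed exactly without listing the paths. Indeed, $f(y)$ is the drop in influence when each credit $\gamma_e(a)$ is multiplied by $1-y_e$, so it is obtained by evaluating (1) in topological order. If $K$ is a common denominator of the credits used, then $K^{|V|}$ is one for all the values $\Gamma_{X,u}(a)$, so the evaluation takes polynomial time. Finally, $d_e(y)$ is the difference between the values of $f$ at $y_e=1$ and at $y_e=0$.

**Lemma 1.** *For every $O\subseteq C$ and $y\in[0,1]^C$,*
$$\Delta(O)-f(y)\;\le\sum_{e\in O:\;y_e<1}d_e(y).$$

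*Proof.* Every path contributes a nonnegative amount to the right side. A path $p$ contributes a positive amount to the left side only if it contains some $e\in O$ and $s_p(y)>0$, and that amount is $w_ps_p(y)$. In this case $y_e<1$, and $p$ contributes at least $w_ps_p(y)$ to $d_e(y)$. ∎

## 4 Budget Constrained Problem

The greedy algorithm starts from $B=\emptyset$ and, $k$ times, adds an edge of $C\setminus B$ with the largest gain. Its analysis is the classical one [9].

*Proof of Theorem 1(b).* Let $O$ be optimal. The gain of $e\notin B$ is $d_e(\mathbf 1_B)$. By Lemma 1, the largest gain is at least $(\Delta(O)-\Delta(B))/k$. After $k$ steps, therefore,
$$\Delta(O)-\Delta(B)\le(1-1/k)^k\Delta(O)\le\Delta(O)/\mathrm e.\qquad∎$$

## 5 Matroid Constrained Problem

A path contains at most one edge of $C_v$. Hence no product in the definition of $f$ contains two variables from $C_v$, which gives the following.

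**Observation 1.** *If $y$ and $z$ agree outside $C_v$, then $f(z)-f(y)=\sum_{e\in C_v}(z_e-y_e)\,d_e(y)$.*

### 5.1 Continuous Relaxation

Let $O$ be an optimal solution of ILM. We may assume $c\ge2$ and $\Delta(O)>0$. Run the following procedure once for every $g\in C$.

> **Algorithm 1.** Set $y=\mathbf 1_{\{g\}}$ and perform $c-1$ rounds. In each round, visit the nodes $v$ one at a time:
>
> 1. Among the sets $S\subseteq C_v\setminus\{g\}$ for which $S\cup\{g\}$ is feasible, choose one maximizing $\sum_{e\in S}d_e(y)$.
> 2. Replace $y$ by $y+\frac1{c-1}\mathbf 1_S$.

Step 1 only requires sorting. Each coordinate other than $y_g$ is raised at most once per round, so $y$ stays in $[0,1]^C$.

**Lemma 2.** *For some $g$, the final vector satisfies $f(y)\ge(1-1/\mathrm e)\Delta(O)$.*

*Proof.* Write $D(y)=\Delta(O)-f(y)$. Lemma 1 at $y=0$ gives an edge $g\in O$ with $\Delta(\{g\})=d_g(0)\ge\Delta(O)/c$. The run for this $g$ starts with $D\le(1-1/c)\Delta(O)$.

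Suppose a round takes $y$ to $y'$. When $v$ is visited, the set $O_v=(O\cap C_v)\setminus\{g\}$ is an allowed choice, and the current vector is coordinatewise at most $y'$. By Observation 1, and because each $d_e$ is nonincreasing, this visit raises $f$ by at least $\frac1{c-1}\sum_{e\in O_v}d_e(y')$. Sum over $v$ and apply Lemma 1, noting that $y'_g=1$:
$$(c-1)\bigl(D(y)-D(y')\bigr)\;\ge\sum_{e\in O\setminus\{g\}}d_e(y')\;\ge\;D(y').$$
Thus $D(y')\le(1-1/c)D(y)$. After $c-1$ rounds, $D\le(1-1/c)^c\Delta(O)\le\Delta(O)/\mathrm e$. ∎

### 5.2 Rounding

*Proof of Theorem 1(c).* Consider the final vector $y$ of a run. On $C_v\setminus\{g\}$ it is the average of the $c-1$ vectors $\mathbf 1_S$ chosen at $v$. By Observation 1, substituting the best of these for that part of $y$ does not decrease $f$.

Do this at each node in turn. The result is $\mathbf 1_B$ for a feasible set $B$ with $\Delta(B)\ge f(y)$. Return the best of the $c$ sets obtained from the different runs, and apply Lemma 2. ∎

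### 5.3 APX-hardness

We write Maximum Coverage (MC) in its equivalent hitting form. The input is a list $Q_1,\dots,Q_N$ of subsets of a ground set of $m$ points, and an integer $1\le k<m$. The goal is to maximize
$$\operatorname{cov}(T)=|\{i:Q_i\cap T\neq\emptyset\}|$$
over sets $T$ of at most $k$ points. Let $M$ denote the optimum.

**Theorem 2 (Feige [3]).** *For every $\varepsilon>0$, it is NP-hard to approximate MC within $1-1/\mathrm e+\varepsilon$.*

MC is also APX-hard; Appendix A.2 recalls the standard reason. The next lemma turns a hitting problem into an action log.

**Lemma 3.** *Let $C$ be a set of directed edges in which the tail of each edge lies on no other edge. Take a list of subsets of $C$, none containing two edges with the same head, and let $\operatorname{hit}(B)$ count the listed sets that meet $B$. Let $r\ge1$ be an integer and $L=3r|C|$. In time polynomial in $r$ and the input size, one can build a graph and a log of the form described in Theorem 1(d), with candidate set $C$, such that*
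$$L\operatorname{hit}(B)\le\Delta(B)\le(1+1/r)\,L\operatorname{hit}(B)\qquad\text{for all }B\subseteq C.$$

*Proof.* Let $X=\{x\}$ for a new node $x$. For each listed set $Q$, create one action with the following performers, in order:

- the node $x$;
- for each $e\in Q$, a fresh node, then the tail of $e$, then the head of $e$;
- $L$ further fresh nodes.

These performers are distinct, and each fresh node performs only this action. Let $E$ consist of $C$ and all pairs of consecutive performers, and set all direct credits to $1$.

An edge outside $C$ has a fresh endpoint, so it occurs only in the action that created it. An edge of $C$ whose tail performs the action of $Q$ belongs to $Q$. Hence each action graph is exactly the path described.

If $B$ misses $Q$, this action contributes nothing to $\Delta(B)$. Otherwise its last $L$ nodes contribute $1$ each, and at most $3|C|=L/r$ other nodes contribute between $0$ and $1$ each. ∎

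*Proof of Theorem 1(d).* Fix $r$. For each of the two problems, we map an MC instance to an instance whose $\rho$-approximate solutions yield $\rho/(1+1/r)^2$-approximate solutions of MC, all in polynomial time. Since $r$ is arbitrary, these are PTAS reductions, and they transfer both APX-hardness and Theorem 2.

**BIL.** Represent the $m$ points by disjoint edges, apply Lemma 3 to $Q_1,\dots,Q_N$, and use budget $k$. A $\rho$-approximate solution $B$ satisfies
$$\rho LM\le\Delta(B)\le(1+1/r)L\operatorname{cov}(B).$$

**ILM.** Edges that compete for one node's allowance cannot lie on a common path. We therefore give each of many nodes its own copy of the ground set, and spread every $Q_i$ over different copies.

If $k<r^2$, solve MC by enumeration. Otherwise choose a prime $q$ with $m\le q\le2m$, and add unused points so that the ground set is $\mathbb F_q$. For each pair $(s,j)\in\mathbb F_q^2$, create a candidate edge, also denoted $(s,j)$, with its own tail and with head $v_j$. Set $b=k$.

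Let $H$ consist of the $q(q-1)$ bijections $s\mapsto\alpha s+\beta$ of $\mathbb F_q$, where $\alpha\ne0$. Apply Lemma 3 to the list
$$Q_{i,h}=\{(s,h(s)):s\in Q_i\}\qquad(1\le i\le N,\ h\in H).$$
The edges of each listed set have distinct heads because $h$ is injective. Writing $T_h=\{s:(s,h(s))\in B\}$, we have
$$\operatorname{hit}(B)=\sum_{h\in H}\operatorname{cov}(T_h).\tag{2}$$
If $T$ is optimal for MC, then $B=T\times\mathbb F_q$ is feasible and has $T_h=T$ for all $h$. So the ILM optimum is at least $L|H|M$.

Now let $B$ be a $\rho$-approximate solution. By monotonicity, we may enlarge it until exactly $k$ of its edges enter each $v_j$. Choose $h\in H$ uniformly. The size $|T_h|$ counts the indices $j$ with $(h^{-1}(j),j)\in B$. For $j\neq j'$, the pair $(h^{-1}(j),h^{-1}(j'))$ is uniform over ordered pairs of distinct points, because exactly one $h$ maps each such pair to $(j,j')$. Therefore
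$$\mathbb E|T_h|=q\cdot\frac kq=k,\qquad \mathbb E\bigl[|T_h|(|T_h|-1)\bigr]\le q(q-1)\cdot\frac{k^2}{q(q-1)}=k^2.$$
So $|T_h|$ has variance at most $k$, and Cauchy–Schwarz gives
$$\mathbb E\max\{1,|T_h|/k\}\le1+\frac{\mathbb E\bigl||T_h|-k\bigr|}{k}\le1+\frac1{\sqrt k}\le1+\frac1r.\tag{3}$$

Trim each $T_h$ that has more than $k$ points: charge every $Q_i$ it meets to one point of $Q_i\cap T_h$, and keep the $k$ most charged points. Among the resulting $|H|$ feasible MC solutions, let $T^*$ be the best. Then
$$\operatorname{cov}(T_h)\le\max\{1,|T_h|/k\}\operatorname{cov}(T^*)\qquad\text{for every }h.$$
Combining this with Lemma 3, (2) and (3),
$$\rho L|H|M\le\Delta(B)\le(1+1/r)L\operatorname{hit}(B)\le(1+1/r)^2L|H|\operatorname{cov}(T^*).\qquad∎$$

## 6 Previous Work

**Limiting propagation.** The two problems and the threshold $1-1/\mathrm e$ are from [1], as is the expansion of credit over paths. Our numbering and comments refer to its arXiv version. Gutfraind, Hagberg and Pan [8] had earlier proved submodularity path by path for the interdiction of Markovian evaders. They also reduced from Set Cover using one route per element. Lemma 3 adapts that idea to action logs, and adds weight through extra nodes, a device familiar from influence maximization [21].

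**Optimization over matroids.** For general monotone submodular functions, the ratio $1-1/\mathrm e$ was first reached by continuous greedy and rounding [4, 5]. Lemma 1 is the path form of the basic inequality in that analysis. Later approaches use local search on an auxiliary potential [14, 16]. Ganz Rozenman, Kulik, Schwartz and Singh [17] recently gave a simple algorithm based on a Poisson process and base exchanges, with expected ratio $(1-\varepsilon)(1-1/\mathrm e)$.

The closest relative of Algorithm 1 is TabularGreedy, by Golovin, Krause and Streeter [11]. It also visits the parts of a partition in rounds, and its analysis carries an error term for interactions between parts. Comparing gains with marginals at the end of a round goes back to Fisher, Nemhauser and Wolsey [10], and Badanidiyuru and Vondrák [12] used it for continuous greedy. Guessing an element is partial enumeration [13], which was used to remove an $\varepsilon$ loss in [14]. Our rounding is the method of conditional expectations, and is related to pipage rounding [15].

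The general algorithms apply far more widely than ours. The simplification here comes from Observation 1 and the exact evaluation of $f$. Together they remove the need for sampling estimates, discretization errors, auxiliary potentials and exchange arguments.

**Inapproximability.** The argument in [1] exhibits an instance of curvature $1$ and invokes Vondrák's lower bound [7]. That bound concerns value-oracle algorithms that must handle all functions of a given curvature. It gives no hardness for a particular family: $\min\{1,|B|\}$ has curvature $1$ and is trivial to maximize. The BIL bound in [1] depends on the same step. Section 5.3 supplies the missing reductions.

Hardness of coverage when competing choices cover disjoint sets is itself not new. It is implicit in the hardness of welfare maximization, which Khot, Lipton, Markakis and Mehta [18] derived from a multi-prover proof system. Feige and Vondrák [19] derived it from the special structure of Feige's instances. The reduction above works for arbitrary MC instances and needs only the pairwise independence of affine maps, as in universal hashing [20].

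## 7 Conclusions

The fact that a path enters each node at most once governs both sides of the threshold for ILM. It makes the relaxation affine at every node, so that fractional greedy steps are exact and rounding loses nothing. It also obstructs the obvious reduction from Maximum Coverage, and spreading each set over several nodes overcomes this at the cost of one variance computation.

## Appendix

### A.1 Hardness of ILM for every fixed $b$

Theorem 1(d) treats $b$ as part of the input, as [1] does. It also holds for each fixed $b\ge1$.

Put $t=\lceil k/b\rceil$ and $k'=tb$, and choose the prime $q$ between $m+b$ and $2(m+b)$. Replace each edge $(s,j)$ by $t$ copies, with separate tails and with heads $v_{j,1},\dots,v_{j,t}$. Let $Q_{i,h}$ contain all copies of its edges. Their heads are still distinct, and $\operatorname{hit}(B)$ depends only on the projection of $B$ to $\mathbb F_q^2$.

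Every set $T\times\mathbb F_q$ with $|T|\le k$ is the projection of a feasible set. Conversely, the projection of a feasible set has at most $k'$ pairs for each $j$, and we enlarge it to have exactly $k'$. Then $|T_h|$ has mean $k'$ and variance at most $k'$, so
$$\mathbb E\bigl||T_h|-k\bigr|\le b+\sqrt{k+b}.$$
This is at most $k/r$ once $k$ exceeds a constant depending on $b$ and $r$. Smaller $k$ are handled by enumeration, and the rest of the proof is unchanged.

### A.2 APX-hardness of Maximum Coverage

For a suitable constant $d$, Max-3SAT with between $1$ and $d$ occurrences of each variable is APX-complete [22, Chapter 8]. Given such a formula on $n$ variables, take the $2n$ literals as points and set $k=n$. List every clause, and list each complementary pair of literals $d$ times.

If a set of $n$ literals contains a complementary pair, then some variable is unrepresented. Trading one member of the pair for a literal of that variable gains at least $d$ and loses at most $d$. So every solution can be turned into an assignment without loss. An assignment satisfying $\ell$ clauses has coverage $dn+\ell$. There are at least $n/3$ clauses, so the optimal $\ell$ is at least $n/6$. Hence this is an L-reduction.
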